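# Random Popular Matchings with Chosen Categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ applicants rank $m\ge n$ items and are divided into categories, each with a positive voting weight. A matching is *popular* if it loses no weighted vote against another matching. Itoh and Watanabe studied two categories of linear size, fixed in advance, with weights $w_1\ge 2w_2$. They showed that such categories raise the number of items needed under random preferences from about $1.42n$ to order $n^{4/3}$. We ask how many categories are needed for a popular matching to exist when categories and weights are chosen *after* the lists are known. For independent, uniformly random, complete and strict lists, we show that with probability $1-o(1)$ the least number of categories is $L-1$ or $L$, where
$$L=\ln^*\min\left\{\frac{m}{m-n},\,n^{1/4}\right\}$$
and $\ln^*$ is the iterated logarithm. In particular, two categories suffice if $m\ge 1.071n$, while for $m=n$ the least number lies between $\ln^* n-2$ and $\ln^* n$. For $m=n$ the same bounds hold for the least unpopularity factor of the unweighted instance, for which the best earlier bounds that we know of are $2$ and $O(\log n)$.

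**Key Words:** Random Popular Matchings, Weighted Popular Matchings, Unpopularity Factor, Iterated Logarithm.

## 1 Introduction

An *instance* consists of a set $A$ of $n$ applicants, a set $I$ of $m\ge n$ items, and a strict ranking of all of $I$ by each applicant. A *matching* of the instance is an injective map $\mathcal M:A\to I$. Given a *weighting* $w:A\to(0,\infty)$, we call $\mathcal M$ *$w$-popular* if, for every matching $\mathcal M'$, the applicants who prefer $\mathcal M'$ weigh no more in total than those who prefer $\mathcal M$. The applicants of any one weight form a *category*. In a *random instance* the rankings are independent and uniform.

Categories are usually treated as part of the input, like membership grades. A market operator could instead award the grades after collecting the lists, so that some matching can be defended against every challenge. With enough grades this is always possible. We ask how few will do.

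Define the *category number* $\kappa$ of an instance as the least $k$ such that some weighting $w$ with $k$ categories admits a $w$-popular matching. We determine $\kappa$ for random instances, for all $m\ge n$, to within one.

### 1.1 Known Results

Abraham, Irving, Kavitha and Mehlhorn [1] characterized popular matchings for a single category, and Mestre [9] did so for arbitrary given weights. Afacan and Bó [2] showed that a weighting works for every instance exactly when, in decreasing order, each weight is at least the sum of all later ones. Such a weighting has at least $n-1$ categories.

For random instances with one category, Mahdian [6] located the threshold at $m=\alpha^*n$, where $\alpha^*\approx1.42$ solves $\alpha^2=e^{1/\alpha}$. We use one direction of his result: if $m\ge1.43n$, then a popular matching exists with probability $1-o(1)$. Ruangwises and Itoh [10] treated incomplete lists. Itoh and Watanabe [5] considered two prescribed categories of linear size with $w_1\ge2w_2$ and found the threshold $n^{4/3}$. Their lower bound extends to more categories.

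The closest earlier work concerns the *unpopularity factor* $\mathrm{uf}(\mathcal M)$ of McCutchen [7]. This is the least $\lambda\in[0,\infty]$ such that no matching beats $\mathcal M$ in an unweighted vote by a ratio greater than $\lambda$. McCutchen described it through chains of promotions. He also showed that it is at least $2$ for every matching when no popular matching exists.

Huang, Kavitha, Michail and Nasre [4] gave an algorithm whose number of rounds bounds the unpopularity factor of its output. For random instances with $m=n$ they bounded the expected number of rounds by $O(\log n)$, and they observed very few rounds in simulations. We know of no better upper bound, and of no lower bound above $2$.

### 1.2 Main Results

Let $T_0=1$ and $T_{j+1}=e^{T_j}$, so that $T_1=e$, $T_2\approx15.15$ and $T_3\approx3.81\cdot10^6$. Let $\ln^*y$ be the least $j$ with $y\le T_j$. Throughout, $n\to\infty$, and $m\ge n$ and $k\ge1$ may depend on $n$.

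**Theorem 4.1:** Suppose that (i) $m-n\le m/(2T_{k+1})$ and $T_{k+1}=o(n)$, or (ii) $m-n\le m/T_{k+1}$ and $T_{k+1}\le n^{1/4}$. Then a random instance has $\kappa\le k$ with probability $o(1)$.

**Theorem 5.1:** If $m-n\ge m/T_k$ or $n\le T_k^4$, then a random instance has $\kappa\le k$ with probability $1-o(1)$. For $k\ge2$, a polynomial-time algorithm finds the matching and weights in $\{1,2,4,\dots,2^{k-1}\}$ with probability $1-O(1/n)$.

**Corollary 5.1:** Let $L=\ln^*\min\{m/(m-n),\,n^{1/4}\}$, where $m/0=\infty$. A random instance has $\kappa\in\{L-1,L\}$ with probability $1-o(1)$.

We also show that $\kappa=\max\{1,\min_{\mathcal M}\mathrm{uf}(\mathcal M)\}$ in every instance (Corollary 3.1). Hence the least unpopularity factor of a random instance with $m=n$ is $\ln^*n+O(1)$, both with high probability and in expectation. It is unbounded, but grows too slowly for simulations to show this.

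For the lower bound, we construct a coupon-collecting process that must reach every matched item, and whose length is exponentiated in each round. For the upper bound, we analyze a variant of the algorithm of [4]. After three rounds, all sets violating Hall's condition are large. From then on, an item remains unmatched only if it is avoided by a large set of applicants.

## 2 Preliminaries

The following notion allows us to dispense with weights.

**Definition 2.1** *A matching $\mathcal M$ is $k$-layered if there is a map $\ell:I\to\{0,\dots,k\}$ such that (1) $\ell(p)=k$ for every unmatched item $p$, and (2) $\ell(q)<\ell(\mathcal M(x))$ whenever $x$ prefers $q$ to $\mathcal M(x)$.*

For a bipartite graph $H$ on $A\cup I$ and a set $X\subseteq A$, let $\Gamma_H(X)$ be the neighborhood of $X$. Matchings *of a graph* need not cover $A$. We call $X$ a *violator* of $H$ if $|\Gamma_H(X)|<|X|$, and a *circuit* if it is an inclusion-minimal violator. By Hall's theorem, $H$ has a matching covering $A$ iff it has no violator.

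If $C$ is a circuit and $x\in C$, then
$$|C|-1\le|\Gamma_H(C-x)|\le|\Gamma_H(C)|\le|C|-1.$$
So $C$ has exactly $|C|-1$ neighbors, and each of them is adjacent to at least two members of $C$.

**Lemma 2.1** *Let $M$ be a maximum matching of $H$, and let $U$ be the set of items that it leaves uncovered. Let $K$ be a bipartite graph containing $M$, each of whose edges lies in $H$ or ends in $U$. Then no member of a circuit of $K$ is adjacent to $U$ in $H$.*

**Proof:** Let $E$ consist of the uncovered applicants and the applicants reachable from them by $M$-alternating paths in $H$. There is no augmenting path, so $M$ matches every item of $\Gamma_H(E)$ to a member of $E$. In particular, $\Gamma_H(E)\cap U=\emptyset$.

Every applicant outside $E$ is matched to an item outside $\Gamma_H(E)\cup U$, and this union contains $\Gamma_K(E)$. Therefore
$$|\Gamma_K(X)|\ge|\Gamma_K(X\cap E)|+|X-E|\qquad\text{for all }X\subseteq A.$$
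Thus if $X$ is a violator of $K$, so is $X\cap E$. It follows that every circuit of $K$ lies in $E$. ∎

We use two standard probabilistic facts. First, after $s$ independent uniform draws from $u$ items, the number of undrawn items has mean $u(1-1/u)^s$. Its variance is at most its mean, because the indicators are negatively correlated. Second, suppose that a function of $s$ independent variables changes by at most $2$ when one variable changes. Then it deviates from its mean by $d$ or more with probability at most $2e^{-d^2/(2s)}$. This is McDiarmid's inequality [8].

## 3 Characterization of the Category Number

In the next theorem, the equivalence of (d) and (e) is essentially McCutchen's [7]. Weighted promotion chains appear in [2, 9], and the prices in the proof are the usual dual variables of an assignment problem.

**Theorem 3.1** *For a matching $\mathcal M$ and an integer $k\ge1$, the following are equivalent:*

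- *(a) $\mathcal M$ is $w$-popular for some $w$ with at most $k$ categories;*
- *(b) $\mathcal M$ is $w$-popular for some $w$ with $\max w/\min w<2^k$;*
- *(c) $\mathcal M$ is $w$-popular for some $w$ with values in $\{1,2,4,\dots,2^{k-1}\}$;*
- *(d) $\mathrm{uf}(\mathcal M)\le k$;*
- *(e) $\mathcal M$ is $k$-layered.*

*If these conditions fail, then $\mathrm{uf}(\mathcal M)\ge k+1$.*

**Proof:** Assume (e), and let $\mathcal M'$ be any matching. If $\pi:I\to[0,\infty)$ vanishes on the items unmatched by $\mathcal M$, then the numbers $d(x)=\pi(\mathcal M'(x))-\pi(\mathcal M(x))$ have sum at most $0$.

First take $\pi=k-\ell$. Then $d(x)\ge1$ if $x$ prefers $\mathcal M'$, and $d(x)\ge-k$ if $x$ prefers $\mathcal M$. This gives (d).

Next take $\pi(p)=2^{k-1-\ell(p)}$ when $\ell(p)<k$, and $\pi(p)=0$ otherwise. Put
$$w(x)=\max\{1,\pi(\mathcal M(x))\}.$$
Then $d(x)\ge w(x)$ if $x$ prefers $\mathcal M'$, and $d(x)\ge-w(x)$ if $x$ prefers $\mathcal M$. This gives (c), and hence (a) and (b).

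Now assume that (e) fails. Draw an arc $x\to y$ whenever $x$ prefers $\mathcal M(y)$ to $\mathcal M(x)$. Suppose that there is a directed cycle, or that some applicant prefers an unmatched item to its own. Then some applicants can gain while nobody loses, so (a)–(d) fail and $\mathrm{uf}(\mathcal M)=\infty$.

Otherwise there is a path $x_0\to x_1\to\dots\to x_{k+1}$. Indeed, without such a path we would obtain (e) by letting $\ell(\mathcal M(x))$ be the length of a longest path from $x$.

For $1\le i\le k+1$, give $\mathcal M(x_{h+1})$ to $x_h$ for all $h<i$, and give $\mathcal M(x_0)$ to $x_i$. Then $x_0,\dots,x_{i-1}$ gain and only $x_i$ loses. Taking $i=k+1$ shows that $\mathrm{uf}(\mathcal M)\ge k+1$. Moreover, if $\mathcal M$ is $w$-popular, then $w(x_i)\ge\sum_{h<i}w(x_h)$ for all these $i$. It follows that
$$w(x_1)<w(x_2)<\dots<w(x_{k+1})\qquad\text{and}\qquad w(x_{k+1})\ge2^kw(x_0).$$
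So (a), (b) and (c) fail. ∎

**Corollary 3.1** *In every instance, $\kappa$ is the least $k\ge1$ for which a $k$-layered matching exists, and $\kappa=\max\{1,\min_{\mathcal M}\mathrm{uf}(\mathcal M)\}$. Among weightings that admit a popular matching, the least value of $\max w/\min w$ is $2^{\kappa-1}$.*

## 4 Lower Bounds for the Category Number

**Theorem 4.1** *Suppose that (i) $m-n\le m/(2T_{k+1})$ and $T_{k+1}=o(n)$, or (ii) $m-n\le m/T_{k+1}$ and $T_{k+1}\le n^{1/4}$. Then a random instance has $\kappa\le k$ with probability $o(1)$.*

**Proof:** In both cases, for large $n$ we have $m\le2n$, $T_k\le\ln m$ and $k\le\ln^*m$.

We generate the lists by drawing with replacement, in the spirit of Wilson's coupon-collector analysis of stable marriage [11]. Each applicant has an infinite sequence of independent uniform items, and ranks the items in order of first appearance. We reveal these sequences in rounds $0,1,\dots,k$.

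- In round $0$, every applicant draws one item.
- In round $j\ge1$, let $W_j$ be the set of items not drawn in earlier rounds. An applicant *waits* if its latest item occurs exactly once among all draws of the earlier rounds. Every other applicant, in turn, draws until it obtains an item of $W_j$.

The set $W_j$ is not updated during round $j$. We abort if it is empty; the estimates below show that this has probability $o(1)$.

*Claim.* If $\mathcal M$ is $k$-layered and $\ell(\mathcal M(x))\le j\le k$, then $x$ has drawn $\mathcal M(x)$ by the end of round $j$.

We use induction on $j$. Let $q$ be the latest item of $x$ at the end of round $j$. Whether or not $x$ waited, no other applicant drew $q$ before round $j$. Suppose that $x$ has not drawn $\mathcal M(x)$. Then $x$ prefers $q$ to $\mathcal M(x)$, so $\ell(q)<j$. This is impossible for $j=0$. For $j\ge1$ it implies that $q=\mathcal M(y)$ for some $y\ne x$. By induction $y$ drew $q$ before round $j$, a contradiction. This proves the claim.

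By the claim and Corollary 3.1, $\kappa\le k$ implies that at most $m-n$ items are undrawn after round $k$. We show that this is unlikely.

The identity of the next applicant to draw is always determined by the past. So the draws, taken in the order in which they are made, form one sequence of independent uniform items. We extend this sequence indefinitely after the process ends. Let $D_0(s)$ and $D_1(s)$ count the items that occur zero times and exactly once among its first $s$ terms. Their means are $me^{-s/m}+O(1)$ and $se^{-s/m}+O(1)$. By McDiarmid's inequality and a union bound, with probability $1-o(1)$ all $s\le m\ln m$ satisfy
$$|D_0(s)-me^{-s/m}|\le m^{0.6},\qquad |D_1(s)-se^{-s/m}|\le m^{0.6}.\tag{1}$$

Let $\theta_jm$ be the total number of draws by the end of round $j$. Put $a=n/m$, so that $\theta_0=a$. An applicant moves past an item only when that item has been drawn at least twice. So an item drawn exactly once is still the latest item of the applicant who drew it. Hence exactly $D_1(\theta_{j-1}m)$ applicants wait in round $j$.

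Condition on the rounds before $j$, and write $\theta=\theta_{j-1}$. Suppose that $e^\theta\le2\ln m$ and that (1) holds at $s=\theta m$. The number of draws in round $j$ is a sum of $n-D_1(\theta m)$ independent geometric variables with success probability $D_0(\theta m)/m$. Thus $\theta_j$ has conditional mean
$$\theta+\frac{a-\theta e^{-\theta}+O(m^{-0.4})}{e^{-\theta}+O(m^{-0.4})}=ae^\theta+O(m^{-0.4}\ln^2m)$$
and conditional variance $O(\ln^2m/m)$. By Chebyshev's inequality, except with probability $O(m^{-1/3}\ln^2m)$,
$$\theta_j\le ae^{\theta_{j-1}}+m^{-1/3}.\tag{2}$$

Put $\Delta_j=m^{-1/3}(3\ln m)^j$. Since $k\le\ln^*m$, we have $\Delta_k=o(1)$. If $j\le k$ and $\theta_{j-1}\le T_{j-1}+\Delta_{j-1}$, then
$$e^{\theta_{j-1}}\le T_j(1+2\Delta_{j-1})\le2\ln m,$$
and (2) gives $\theta_j\le T_j+\Delta_j$. By induction and a union bound, with probability $1-o(1)$ Inequality (2) holds for all $1\le j\le k$, and $\theta_k\le T_k+\Delta_k$.

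In case (i), take $s=\lfloor m(T_k+\Delta_k)\rfloor$. The mean of $D_0(s)$ is $(1+o(1))m/T_{k+1}$, which tends to infinity. By Chebyshev's inequality, with probability $1-o(1)$,
$$D_0(\theta_km)\ge D_0(s)>\frac{m}{2T_{k+1}}\ge m-n.$$

In case (ii), put $\varepsilon=1-a\le1/T_{k+1}$. By case (i) we may assume that $\varepsilon>1/(2T_{k+1})\ge m^{-1/4}/2$. Then (2) gives $\theta_j\le(1-\varepsilon/2)e^{\theta_{j-1}}$, and by induction $\theta_k\le T_k-\varepsilon/2$. For $s=\lfloor m(T_k-\varepsilon/2)\rfloor$, the mean $\mu$ of $D_0(s)$ satisfies
$$\mu\ge\frac{m\,e^{\varepsilon/2}}{T_{k+1}}\left(1-O\!\left(\frac{\ln m}{m}\right)\right)\ge\varepsilon m\left(1+\frac\varepsilon3\right).$$
Hence $\mu-\varepsilon m\ge\varepsilon\mu/4$, and
$$\Pr[D_0(s)\le m-n]\le\frac{16}{\varepsilon^2\mu}\le\frac{16}{\varepsilon^3m}=o(1).$$
In both cases, more than $m-n$ items are undrawn after round $k$ with probability $1-o(1)$. ∎

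## 5 Upper Bounds for the Category Number

The following algorithm is a variant of that of [4]. In each round it offers exactly the items that are currently unmatched. Start with $U_0=I$, an empty graph $H_{-1}$ and an empty matching $M_{-1}$. Round $j=0,1,\dots$ has three steps.

1. For every $x\in A$, let $t_j(x)$ be its favorite item in $U_j$. Add the edges $(x,t_j(x))$ to $H_{j-1}$ to obtain $H_j$.
2. Using augmenting paths chosen by a fixed rule, enlarge $M_{j-1}$ to a maximum matching $M_j$ of $H_j$.
3. Let $U_{j+1}$ be the set of items uncovered by $M_j$. If $M_j$ covers $A$, output it and halt.

Write $u_j=|U_j|$. Augmenting never uncovers an item, so $U_{j+1}\subseteq U_j$. If round $j$ is executed, then $u_j>m-n$. Every round enlarges the matching, so there are at most $n$ rounds.

**Lemma 5.1** *If the algorithm halts in a round $j\le k$, then its output is $k$-layered.*

**Proof:** Put $\ell(p)=\max\{i\le j:p\in U_i\}$ for matched items, and $\ell(p)=k$ for the others. Suppose that $x$ receives $t_i(x)$ and prefers $q$. Then $q\notin U_i$. Hence $q$ is matched and $\ell(q)<i\le\ell(t_i(x))$. ∎

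The *history* before round $j$ consists of the values $t_i(x)$ for all $i<j$ and $x\in A$. It determines $U_0,\dots,U_j$. Call $x$ *fresh* in round $j$ if none of $t_0(x),\dots,t_{j-1}(x)$ lies in $U_j$. An applicant that is not fresh gains no new edge in round $j$. All applicants are fresh in round $0$, and also in round $1$, because $M_0$ covers every first choice.

Given the history, the rankings of $U_j$ by the fresh applicants are independent and uniform. To see this, note that a history imposes on each list separately the conditions "$t_i(x)$ is the favorite in $U_i$" for $i<j$. For a fresh applicant, these conditions are invariant under permutations of $U_j$.

We first rule out small violators. Counting Hall violators by their first moment is familiar from cuckoo hashing [3]. Here we compare their size with $u_2$, which saves us from determining $u_2$ itself.

**Lemma 5.2** *Uniformly in $m\ge n$, the following holds with probability $1-O(1/n)$. If round $2$ is executed, then $u_2\ge n/50$ and every violator of $H_2$ has more than $2u_2$ members.*

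**Proof:** Let $\beta=0.367<1/e$. The mean of $u_1$ is $m(1-1/m)^n\ge(1/e-o(1))n$. Given a history with $u_1\ge\beta n$, the number of items of $U_1$ that nobody chooses in round $1$ has mean at least $(\beta e^{-1/\beta}-o(1))n$. These items lie in $U_2$, and $\beta e^{-1/\beta}>0.024$. By McDiarmid's inequality, the events $u_1<\beta n$ and $u_2<n/50$ have probability $e^{-\Omega(n)}$.

Fix $X\subseteq A$ with $|X|=r\ge1$, and put $\tau=r/(3n)$. For $i=0,1,2$, let $\xi_i=0$ if some item equals $t_i(x)$ for exactly one $x\in X$, and let $\xi_i=\tau^{|t_i(X)|}$ otherwise.

Suppose that $X$ is a circuit of $H_2$. By Lemma 2.1 with $H=H_1$ and $K=H_2$, its members are fresh in round $2$. The sets $t_0(X)$, $t_1(X)$ and $t_2(X)$ therefore lie in the disjoint sets $U_0-U_1$, $U_1-U_2$ and $U_2$. Together they contain $r-1$ items, each chosen by at least two members of $X$. Hence $\xi_0\xi_1\xi_2=\tau^{r-1}$.

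Let $\psi(z)=e^z-1-z$. Consider a history before round $i$ in which all members of $X$ are fresh. For any real numbers $0<v\le u_i$ and $0<z\le1/\tau$, we show in Subsection A.1 that
$$\mathbf E[\xi_i\mid\text{history}]\le Q(v,z):=\frac{r!}{(vz)^r}\bigl(1+\tau\psi(z)\bigr)^v.\tag{3}$$

The indicator of the event "$X$ is a circuit of $H_2$, $u_1\ge\beta n$ and $u_2\ge r/2$" is at most
$$\tau^{1-r}\cdot\xi_0\cdot\mathbf 1[u_1\ge\beta n]\,\xi_1\cdot\mathbf 1[u_2\ge r/2,\ X\text{ is fresh in round }2]\,\xi_2,$$
where factors belonging to rounds that are not executed are $0$. We take conditional expectations in rounds $2$, $1$ and $0$, in that order, and then sum over $X$. The probability that this event occurs for some $X$ of size $r$ is at most
$$\binom nr\tau^{1-r}\,Q(n,1.3)\,Q(\beta n,1.9)\,Q(r/2,2.7)\le\frac{e^3r^{5/2}}{3n}\,e^{-0.02r}.\tag{4}$$
Inequality (4) is proved in Subsection A.2. Its right side sums over $r$ to $O(1/n)$. Since every violator contains a circuit, the lemma follows. ∎

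The next lemma shows that when all violators are large, the number of unmatched items drops exponentially in a single round.

**Lemma 5.3** *Condition on a history before an executed round $j\ge1$, and fix $g>0$. Let $Z_j=u_{j+1}$ if $H_j$ has a violator and all its violators have more than $g$ members. Let $Z_j=0$ otherwise. Put $\mu=u_je^{-g/u_j}$. Then $\mathbf E[Z_j]\le\mu$, and $\Pr[Z_j\ge b]\le e^{-b/10^5}$ whenever $\mu\le0.99b$.*

**Proof:** Fix $P\subseteq U_j$ with $|P|=h\ge1$. Let $\mathcal E_P$ be the event that $Z_j>0$ and $P\subseteq U_{j+1}$. We claim that
$$\Pr[\mathcal E_P]\le e^{-hg/u_j}.\tag{5}$$
Round $j$ covers at least one item of $U_j$, so we may assume that $P\ne U_j$.

Let $Y$ be the set of fresh applicants with $t_j(x)\in P$. Form $H'$ from $H_{j-1}$ by joining each fresh applicant to its favorite in $U_j-P$. Applicants outside $Y$ have the same neighbors in $H'$ as in $H_j$.

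In a uniform ranking of $U_j$, the favorite in $U_j-P$ is independent of whether the overall favorite lies in $P$. So, given $H'$, each fresh applicant belongs to $Y$ independently with probability $h/u_j$.

If $H'$ has a circuit, choose one, say $C$, by a rule that depends only on $H'$. Its members are fresh, by Lemma 2.1 with $H=H_{j-1}$ and $K=H'$. Consequently,
$$\Pr[\,C\text{ exists},\ |C|>g,\ C\cap Y=\emptyset\,]\le(1-h/u_j)^g\le e^{-hg/u_j}.$$
To prove (5), it remains to show that $\mathcal E_P$ implies this event.

Assume $\mathcal E_P$. Every member of $Y$ is then adjacent to $U_{j+1}$ in $H_j$. Let $H^-$ be $H_j$ without the edges $(x,t_j(x))$ for $x\in Y$. These edges end in uncovered items, so $M_j\subseteq H^-$. By Lemma 2.1 with $H=H_j$, all circuits of $H_j$ and all circuits of $H^-$ avoid $Y$.

Since $Z_j>0$, the graph $H_j$ has a circuit. This circuit avoids $Y$, so it is a violator of $H'$, and therefore $C$ exists. Since $H^-\subseteq H'$, the set $C$ is a violator of $H^-$ and contains a circuit $C^-$ of $H^-$. As $C^-$ avoids $Y$, it is a violator of both $H'$ and $H_j$. The minimality of $C$ gives $C=C^-$. Thus $C$ avoids $Y$, and $|C|>g$ because $C$ is a violator of $H_j$. This proves (5).

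Summing (5) over $P$ gives $\mathbf E\binom{Z_j}{h}\le\mu^h/h!$ for all $h\ge1$. The case $h=1$ is the first assertion. By the binomial theorem, $\mathbf E[1.01^{Z_j}]\le e^{0.01\mu}$. Markov's inequality then gives
$$\Pr[Z_j\ge b]\le e^{(0.0099-\ln1.01)b}\le e^{-b/10^5}.\qquad∎$$

**Theorem 5.1** *If $m-n\ge m/T_k$ or $n\le T_k^4$, then a random instance has $\kappa\le k$ with probability $1-o(1)$. For $k\ge2$, a polynomial-time algorithm finds the matching and weights in $\{1,2,4,\dots,2^{k-1}\}$ with probability $1-O(1/n)$.*

**Proof:** For $k=1$ and large $n$, the hypothesis gives $m\ge n/(1-1/e)>1.58n$, and Mahdian's theorem applies. Let $k\ge2$. By Lemma 5.1 and the construction in Theorem 3.1, it suffices to show that the algorithm halts by round $k$ with probability $1-O(1/n)$.

Define $\lambda_2=2$ and $\lambda_{j+1}=0.99\lambda_je^{\lambda_j}$. Then
$$\lambda_3>14.6>T_2-1\qquad\text{and}\qquad\lambda_4>3.1\cdot10^7>8T_3.$$
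For $j\ge4$, the bound $\lambda_j\ge8T_{j-1}$ implies $\lambda_{j+1}\ge T_j^8\ge8T_j$. Hence
$$\lambda_{k+1}\ge T_k-1\quad(k\ge2),\qquad\lambda_{k+1}\ge T_k^8\quad(k\ge4).\tag{6}$$

Put $g=2u_2$. By Lemma 5.2, we need only consider runs in which round $2$ is executed, $g\ge n/25$, and every violator of $H_2$ has more than $g$ members. If $g\ge n$, then $H_2$ has no violator and the algorithm halts. So assume that $g<n$. For $j\ge2$, every violator of $H_j$ is a violator of $H_2$. In the runs under consideration, therefore, $Z_j=u_{j+1}$ whenever round $j+1$ is executed.

Let $b_j=\max\{g/\lambda_j,\sqrt n\}$, so that $u_2\le b_2$. Consider any history before a round $j\ge2$ with $n/25\le g<n$ and $u_j\le b_j$. The function $ue^{-g/u}$ increases with $u$, so for large $n$,
$$u_je^{-g/u_j}\le\max\left\{\frac{0.99g}{\lambda_{j+1}},\ \sqrt n\,e^{-\sqrt n/25}\right\}\le0.99\,b_{j+1}.\tag{7}$$
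By Lemma 5.3, the conditional probability that $Z_j\ge b_{j+1}$ is at most $e^{-\sqrt n/10^5}$. There are at most $n$ rounds. After discarding further runs of total probability $O(1/n)$, we thus have $u_j\le b_j$ in every executed round $j\ge2$.

Suppose first that $n>T_k^4$, so that $m-n\ge m/T_k$. Then $m-n\ge n^{3/4}$, and by (6),
$$m-n\ge\frac{n}{T_k-1}\ge\frac{g}{\lambda_{k+1}}.$$
Hence $b_{k+1}\le m-n$. Executing round $k+1$ requires $u_{k+1}>m-n$, so that round is not executed.

Suppose instead that $n\le T_k^4$. For large $n$ we have $k\ge4$, and so $\lambda_{k+1}\ge n^2$ by (6). For every history before round $k$ as above, Lemma 5.3 and the first inequality in (7) give
$$\Pr[Z_k\ge1]\le\mathbf E[Z_k]\le\frac1n.$$
Thus round $k+1$ is executed with probability $O(1/n)$. ∎

**Corollary 5.1** *Let $L=\ln^*\min\{m/(m-n),\,n^{1/4}\}$. A random instance has $\kappa\in\{L-1,L\}$ with probability $1-o(1)$. If $m=n$, then moreover:*

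1. *$\ln^*n-2\le\kappa\le\ln^*n$ with probability $1-o(1)$;*
2. *$\mathbf E[\kappa]=\ln^*n+O(1)$;*
3. *$\kappa=k$ with probability $1-o(1)$ whenever $T_k=o(n)$ and $n\le T_k^4$.*

**Proof:** We have $T_{L-1}<\min\{m/(m-n),n^{1/4}\}\le T_L$. Theorem 5.1 with $k=L$ gives $\kappa\le L$. The bound $\kappa\ge L-1$ is trivial for $L\le2$, and otherwise follows from Theorem 4.1(ii) with $k=L-2$.

Statement 1 holds because $\ln n\le n^{1/4}\le n$ for large $n$. Statement 2 follows from statement 1, the failure probability $O(1/n)$ in Theorem 5.1, and the bound $\kappa\le n$. For statement 3, combine Theorem 5.1 with Theorem 4.1(i) applied to $k-1$. ∎

Layered matchings also show that a little freedom removes the $n^{4/3}$ threshold of [5]. Starting from $w_1=2$ and $w_2=1$, it is enough to double the weights of selected members of the first category.

**Corollary 5.2** *Fix a partition $A=A_1\cup A_2$ in advance, with $|A_1|=\delta n$ for a constant $0<\delta<1$. If $m\ge1.43n$, then with probability $1-o(1)$ a random instance has a $w$-popular matching for some $w$ that takes values in $\{2,4\}$ on $A_1$ and equals $1$ on $A_2$.*

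**Proof:** By Mahdian's theorem and Theorem 3.1, the applicants of $A_1$ alone have a $1$-layered matching with probability $1-o(1)$. Choose one using only their lists. It leaves $m-\delta n\ge1.43|A_2|$ items, which the members of $A_2$ rank independently and uniformly. So with probability $1-o(1)$, the set $A_2$ has a $1$-layered matching into these remaining items.

Keep the layers of the items matched to $A_1$. Give each remaining item its layer in the second matching plus $2$. The union of the two matchings is then $3$-layered, and the weighting constructed in Theorem 3.1 has the stated form. ∎

## 6 Concluding Remarks

For uniformly random complete and strict lists, we have determined the least number of categories to within one, for every $m\ge n$. For fixed $k$, with high probability $k$ chosen categories suffice when the proportion $(m-n)/m$ of spare items is at least $1/T_k$. They do not suffice when this proportion is at most $1/T_{k+1}$.

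We have not decided in general which of the two values in Corollary 5.1 is taken. It is natural to ask whether, for large $k$, the undrawn items of Section 4 are the only obstruction. For $m=n$ this would suggest the law
$$\Pr[\kappa\le k]=\exp(-n/T_{k+1})+o(1),$$
which we leave open.

## A Proofs of Inequalities

### A.1 Proof of Inequality (3)

Write $u=u_i$ and $\phi(y)=\ln(1+\tau\psi(y))$. The $r$ choices are independent and uniform among $u$ items. Using exponential generating functions, for every $y>0$ we have
$$\mathbf E[\xi_i\mid\text{history}]=\frac{r!}{u^r}\,[\zeta^r]\bigl(1+\tau\psi(\zeta)\bigr)^u\le\frac{r!}{(uy)^r}\,e^{u\phi(y)},$$
since all coefficients are nonnegative. For $0\le y\le1/\tau$,
$$\phi''(y)=\frac{\tau\bigl(e^y(1-\tau y)+\tau(e^y-1)\bigr)}{(1+\tau\psi(y))^2}\ge0.$$
As $\phi(0)=0$ and $v\le u$, convexity gives $u\phi(vz/u)\le v\phi(z)$. Taking $y=vz/u$ proves (3).

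### A.2 Proof of Inequality (4)

Put $\rho=r/n\in(0,1]$, so that $\tau=\rho/3$. We use $r!\le e\sqrt r\,(r/e)^r$ and
$$\binom nr\le\rho^{-r}(1-\rho)^{-(n-r)}\le\left(\frac{e^{1-\rho/2}}{\rho}\right)^r.$$
The last step follows from $-(1-\rho)\ln(1-\rho)\le\rho-\rho^2/2$. We also have
$$\frac{\psi(1.3)}3<0.457,\qquad\frac{\psi(1.9)}3<1.262,\qquad\frac{\psi(2.7)}3<3.727.$$
On substituting these bounds, the factors $\rho^{\pm r}$ cancel. The left side of (4) is then at most $\tau e^3r^{3/2}e^{rF(\rho)}$, where
$$
\begin{aligned}
F(\rho)={}&-2-\frac\rho2+\ln\frac{6}{0.367\cdot1.3\cdot1.9\cdot2.7}\\
&+\frac{\ln(1+0.457\rho)}{\rho}+0.367\,\frac{\ln(1+1.262\rho)}{\rho}+\frac12\ln(1+3.727\rho).
\end{aligned}
$$
The constant logarithm is less than $0.897$.

For $c>0$, the function $\ln(1+c\rho)/\rho=\int_0^c(1+s\rho)^{-1}ds$ is convex in $\rho$. It therefore lies below its chord $c-(c-\ln(1+c))\rho$ on $[0,1]$. This gives
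$$\frac{\ln(1+0.457\rho)}\rho\le0.457-0.080\rho,\qquad0.367\,\frac{\ln(1+1.262\rho)}\rho\le0.464-0.163\rho.$$
The tangent bound $\ln y\le\ln2.51+y/2.51-1$ gives
$$\frac12\ln(1+3.727\rho)\le0.160+0.743\rho.$$
The coefficients of $\rho$ sum to $-0.5-0.080-0.163+0.743=0$. Therefore
$$F(\rho)\le-2+0.897+0.457+0.464+0.160=-0.022.$$
Since $\tau=r/(3n)$, Inequality (4) follows.
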